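\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\na}{\mathrm{na}}
\newcommand{\cf}{\mathrm{cf}}

\begin{document}
\title{Channel Capacity and the Sample Complexity of Learning POMDPs with Continuous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many samples are needed to learn a near optimal policy for a partially observed Markov decision process (POMDP) with continuous spaces and arbitrary hidden dynamics. The learner knows only a class of possible measurement distributions, for instance those with a Lipschitz density. Under mild regularity of this class, we show that the answer is governed by its Shannon capacity $C$. For horizon $H$ and action set $\U$, random exploration succeeds with $(|\U|^2e^{C})^{H+o(H)}$ episodes, and every learner needs $e^{CH-o(H)}$ episodes. For non-adaptive exploration the upper bound is the exact worst case at every $C>0$. If the actions do not affect the hidden state, the exponent is exactly $C$ for every class. It follows that discounted problems can be learned to accuracy $\epsilon$ from polynomially many episodes, whereas the guarantees for quantized finite windows call for tables of size $\exp(\Theta(\log^2(1/\epsilon)))$. Under a Dobrushin condition and geometric filter stability, a single trajectory of polynomial length suffices. For Lipschitz channels we also give an episodic algorithm that runs in polynomial time.
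\end{abstract}

\section{Introduction}

In a partially observed Markov decision process (POMDP), a good action may depend on every past measurement. When the measurements are real valued, no history is seen twice, and a learner must generalize over a space whose dimension grows with time. We begin with a short account of what is known.

\cite{KY22,KY23} show that finite window policies are near optimal under filter stability, and that Q-learning finds them when the measurement space is finite. Refined bounds are given in \cite{DKY24}. For finite models whose transition probabilities are positive and whose measurement probabilities are at least $o_{\min}$, \cite{JK26} learn a window of length $N$ from one trajectory. The required length contains the factor $(|\U|/o_{\min})^{2N}\ge(|\U||\Y|)^{2N}$, where $\U$ and $\Y$ are the action and measurement sets.

\cite{KAL16} show that an exponential dependence on the horizon cannot be avoided in general. Better bounds hold when the measurements reveal a finite or low rank hidden state \cite{LCSJ22,GMR22,USLKS22}, or when the state is disclosed after each episode \cite{LADZ23}. \cite{TX26} allow continuous spaces under a Doeblin condition, with bounds that depend on the covering number of a given class of models. These results do not cover arbitrary dynamics on a Borel state space.

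Our starting point is the work of Kara, Bayraktar and Y\"uksel \cite{KBY}; see also \cite{DKY25,DPY26}. They consider measurements in a compact subset of $\mathbb R^n$ with a Lipschitz density, quantize them, and apply Q-learning to a window of quantized measurements. To certify a loss $\epsilon$, their Corollary 6.1 asks for about $\epsilon^{-n}$ bins and a window of length proportional to $\log(1/\epsilon)$. The table then has $\exp(\Theta(\log^2(1/\epsilon)))$ entries, all of which must be visited. They ask whether a limited budget is better spent on resolution or on memory, and observe that an answer requires a quantitative notion of an informative channel \cite[Section 6.2]{KBY}.

{\bf Contributions.} We show that, for learning, this notion is the Shannon capacity $C$ of the class of possible measurement distributions. Each step of memory costs a factor $e^C$, times a factor for exploring the actions. Resolution is paid for only once.

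In Section \ref{sec:upper} we show that $(|\U|^2e^C)^{H+o(H)}$ episodes with random actions suffice for horizon $H$. The state space, transition kernel, cost and channel are all unknown, and the state is never observed. For every discount factor, this gives a sample size polynomial in $1/\epsilon$, without observability, ergodicity or continuity of the dynamics.

Section \ref{sec:lower} proves converse bounds and combines the two sides in our main result, Theorem \ref{thm:main}. The exponential rate in $H$ of the required number of episodes is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Setting & Lower bound & Upper bound\\
\hline
Actions do not affect the state, every class & $C$ & $C$\\
Non-adaptive exploration, worst case at capacity $C>0$ & $C+2\log|\U|$ & $C+2\log|\U|$\\
Non-adaptive exploration, every class & $C+\log|\U|$ & $C+2\log|\U|$\\
Adaptive exploration, every class & $\max\{C,\log|\U|\}$ & $C+2\log|\U|$\\
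\hline
\end{tabular}
\end{center}
The lower bound in the third row is attained by noiseless channels. We do not determine the exact rate for adaptive exploration.

Section \ref{sec:window} turns to the protocol of \cite{KBY}, a single trajectory with random actions. We learn a window policy of length $N$ with the same growth rate $|\U|^2e^{C}$ per step of the window, up to an arbitrarily small loss in the exponent.

Finally, Section \ref{sec:poly} gives a polynomial time algorithm for the Lipschitz channels of \cite{KBY}. For each fixed horizon it needs $\epsilon^{-(n+2)-o(1)}$ episodes, which is the rate of the one-stage problem.

To our knowledge, these are the first polynomial bounds for learning this class of POMDPs, and the first to identify channel capacity as the exponent of the learning problem. The tools that we borrow are credited where they are used.

\subsection{Information Measures and Regularity Conditions for the Channel}

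Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $\|\cdot\|_{TV}$ is the $L^1$ distance, with values in $[0,2]$. Let $\Y$ be a standard Borel space. A \emph{channel class} is a nonempty set $\G$ of probability measures on $\Y$. We regard it as a communication channel whose input is an element of $\G$ and whose output is a sample from that element. Its \emph{capacity} is
\[
C=C(\G)=\sup I(Z;Y),
\]
where $Z$ takes finitely many values in $\G$, and $Y$ has conditional law $Z$ given $Z$. If $C<\infty$, there is a probability measure $\nu$ with $D(g\|\nu)\le C$ for all $g\in\G$ \cite{Kem74}.

\begin{assumption}\label{as:G}\hfill
\begin{itemize}
\item[a.] For some probability measure $\lambda_0$ dominating $\G$ and some $s_0>0$, we have $\sup_{g\in\G}\int (dg/d\lambda_0)^{1+s_0}d\lambda_0<\infty$.
\item[b.] For some $b_0,d\ge0$ and every $\eta\in(0,1]$, the class $\G$ contains a total variation $\eta$-net with at most $\exp(b_0\eta^{-d})$ elements.
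\end{itemize}
\end{assumption}

The next lemma is a form of the continuity of R\'enyi capacity in its order \cite{Nak19}.

\begin{lemma}\label{lem:renyi}
Under Assumption \ref{as:G}(a), $C<\infty$. For every $R>C$ there are a probability measure $\lambda$ dominating $\G$ and a number $s>0$ such that
\begin{equation}\label{eq:moment}
\int (dg/d\lambda)^{1+s}\,d\lambda\le e^{sR}\qquad\text{for all }g\in\G .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:renyi}.
\end{proof}

In the upper bounds we fix any triple $(\lambda,s,R)$ satisfying \eqref{eq:moment}, identify each $g$ with its $\lambda$-density, and put
\[
r=4+d+1/s .
\]
The letter $b$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on $\G$, this triple and $|\U|$.

\begin{example}\label{ex}
The following classes satisfy Assumption \ref{as:G}.
\begin{itemize}
\item[(i)] Let $\Y\subset[0,1]^n$ be compact and let $\lambda$ be a probability measure on $\Y$. Let $\G$ consist of all $\lambda$-densities with $|g(y)-g(y')|\le\alpha\|y-y'\|_\infty$. Up to scaling, this is the class in \cite[Assumption 4]{KBY}. Since $g\le1+\alpha$, \eqref{eq:moment} holds with $R=\log(1+\alpha)$ and every $s$. One can take $d=n$ \cite{KT61}.
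\item[(ii)] Let $Y_t=f(X_t)+\sigma V_t$, where $V_t$ is standard normal in $\mathbb R^n$ and $f$ is unknown with $\|f(x)\|_2\le\varrho$. Every $d>0$ is allowed, and $C\le\frac n2\log(1+\varrho^2/(n\sigma^2))$ \cite{CT06}.
\item[(iii)] If $\Y$ is finite, every class qualifies and $C\le\log|\Y|$. For noisy channels the inequality is typically strict.
\end{itemize}
\end{example}

\section{Partially Observed Markov Decision Processes and the Learning Problem}

Let $\U$ be a finite set with $|\U|\ge2$. A \emph{model} consists of a standard Borel space $\X$, a prior $\mu$, a transition kernel $\T$, a channel $O$ and a measurable cost $c:\X\times\U\to[0,1]$. The system evolves as
\[
X_0\sim\mu,\qquad Y_t\sim O(\cdot|X_t),\qquad X_{t+1}\sim\T(\cdot|X_t,U_t).
\]
A policy $\gamma$ draws $U_t$ from a kernel $\gamma_t(\cdot|Y_{[0,t]},U_{[0,t-1]})$. We consider the criteria
\[
J_H(\gamma)=E^\gamma\sum_{t=0}^{H-1}c(X_t,U_t),\qquad
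J_\beta(\gamma)=E^\gamma\sum_{t=0}^\infty\beta^tc(X_t,U_t),\quad 0<\beta<1 .
\]
Let $\mathfrak M(\G)$ be the collection of all models with $O(\cdot|x)\in\G$ for every $x$. A model is \emph{control-free} if $\T$ does not depend on the action. Its cost may still do so.

A \emph{learner} knows $\G$, $\U$ and the criterion. It runs $K$ episodes, each from a fresh initial state and under a policy of its choice. It records the measurements, actions and realized costs, and then outputs a policy. The learner is \emph{non-adaptive} if the $K$ exploration policies are chosen in advance, possibly at random. It is \emph{$\epsilon$-accurate} if, for every model in $\mathfrak M(\G)$, its output is within $\epsilon$ of the optimal cost with probability at least $2/3$.

We write $K_H(\epsilon)$ and $K_\beta(\epsilon)$ for the least number of episodes of an $\epsilon$-accurate learner under the two criteria. The superscript $\na$ restricts the learner to be non-adaptive. The superscript $\cf$ restricts the models to be control-free.

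\subsection{Reduction to Output Densities}

Write $O(dy|x)=g(x,y)\lambda(dy)$ with $g$ jointly measurable, and fix a horizon $H$. For $a\in\U^H$, let $P_a$ be the law of the state sequence when the actions $a$ are applied in open loop. For $y\in\Y^H$ put
\[
\gamma(a\|y)=\prod_{t<H}\gamma_t(a_t|y_{[0,t]},a_{[0,t-1]}),\qquad\text{so that}\qquad\sum_a\gamma(a\|y)=1 .
\]
Under $\gamma$, the first $H$ states, measurements and actions have the joint law
\begin{equation}\label{eq:law}
\gamma(a\|y)\,\prod_{t<H}g(x_t,y_t)\;P_a(dx)\,\lambda^H(dy).
\end{equation}
Successive conditioning and \eqref{eq:moment} give $E^\gamma\prod_{t<H}g(X_t,Y_t)^s\le e^{sRH}$. Hence, for every policy and every $M>0$,
\begin{equation}\label{eq:tail}
P^\gamma\Big(\prod_{t<H}g(X_t,Y_t)>M\Big)\le e^{sRH}M^{-s}.
\end{equation}

For a measurable weight $w:\X\times\U\to[0,1]$, define the \emph{output density}
\[
q^w(a,y)=E_a\Big[w(X_{H-1},a_{H-1})\prod_{t<H}g(X_t,y_t)\Big].
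\]
For functions on $\U^H\times\Y^H$ we use the pairing and the norm
\[
\langle\psi,f\rangle=\sum_a\int\psi(a,y)f(a,y)\,\lambda^H(dy),\qquad
\|f\|_*=\sup_\gamma\,\langle\gamma,|f|\rangle .
\]
For bounded $f$ the supremum is attained, by backward induction. By \eqref{eq:law}, we have $E^\gamma w(X_{H-1},U_{H-1})=\langle\gamma,q^w\rangle$ and $\|q^w\|_*\le1$.

Let $q_t$ be the output density with horizon $t+1$ and weight $c$. Given bounded estimates $\hat q_t$, put $\hat J(\gamma)=\sum_{t<H}\beta^t\langle\gamma,\hat q_t\rangle$, with $\beta=1$ for the finite horizon criterion. This is the cost of a fully observed \emph{auxiliary problem}, in which the state is the history, the measurements are independent with law $\lambda$, and the stage cost is $\beta^t\hat q_t$. Backward induction gives an optimal policy for it. For every $\gamma$,
\begin{equation}\label{eq:transfer}
\Big|\hat J(\gamma)-E^\gamma\sum_{t<H}\beta^tc(X_t,U_t)\Big|\le\sum_{t<H}\beta^t\|\hat q_t-q_t\|_* .
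\end{equation}
It therefore suffices to estimate output densities in the norm $\|\cdot\|_*$.

\section{Approximation and Learning via Random Codebooks}\label{sec:upper}

Han and Verd\'u \cite{HV93} showed that every output distribution of $H$ uses of a channel can be approximated using about $e^{CH}$ input sequences. We need one approximation that is valid under all feedback policies. Adding the errors over the $|\U|^H$ action sequences would require exponentially small errors and would lose the capacity exponent. The next lemma avoids this.

\begin{lemma}\label{lem:net}
Let Assumption \ref{as:G} hold, let $\delta\in(0,1/2]$ and put $A=|\U|^H$. There is a finite set $\F$ of bounded nonnegative functions on $\U^H\times\Y^H$, with
\[
\log|\F|\le b\,H^{d+2}A\,e^{RH}\,\delta^{-(r-2)},
\]
such that $\min_{f\in\F}\|q^w-f\|_*\le4\delta$ for every model in $\mathfrak M(\G)$ and every weight $w$.
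\end{lemma}

\begin{proof}
Let $\G_0\subset\G$ be a $(\delta/H)$-net as in Assumption \ref{as:G}(b), and put
\[
M=e^{RH}\delta^{-1/s},\qquad m=\lceil M\delta^{-2}\log(2A)\rceil .
\]
For $z\in\G_0^H$ write $G_z(y)=\prod_{t<H}z_t(y_t)$. Let $\F$ consist of all functions
\[
f(a,y)=\frac1m\sum_{i=1}^m\phi_{a,i}(y),\qquad\phi_{a,i}\in\{0\}\cup\{\min(G_z,M):z\in\G_0^H\}.
\]
Then $\log|\F|\le Am\log(1+|\G_0|^H)$, which gives the stated size. We approximate $q=q^w$ in three steps.

\emph{Step 1: rounding the channel.} Let $g'(x,\cdot)$ be the first element of $\G_0$ within $\delta/H$ of $g(x,\cdot)$, and let $q'$ be the output density of the model with channel $g'$. Then
\[
|q-q'|(a,y)\le\sum_{j<H}E_a\Big[\prod_{t<j}g'(X_t,y_t)\;|g-g'|(X_j,y_j)\prod_{j<t<H}g(X_t,y_t)\Big].
\]
Pair the $j$th term with a policy and integrate backwards in time. The variables after $y_j$ integrate to one, the integral over $y_j$ is at most $\delta/H$, and the remaining variables integrate to one. Thus $\|q-q'\|_*\le\delta$.

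\emph{Step 2: truncation.} Put $Z=(g'(X_t,\cdot))_{t<H}\in\G_0^H$ and
\[
\bar q(a,y)=E_a\big[w(X_{H-1},a_{H-1})\min(G_Z(y),M)\big].
\]
Then $0\le q'-\bar q\le E_a[G_Z1_{\{G_Z>M\}}]$. The rounded model belongs to $\mathfrak M(\G)$, so \eqref{eq:law} and \eqref{eq:tail} give $\|q'-\bar q\|_*\le\delta$.

\emph{Step 3: sampling.} Independently for each $a$ and $i$, draw a state sequence from $P_a$. Set $\phi_{a,i}=\min(G_Z,M)$ with probability $w(X_{H-1},a_{H-1})$, and $\phi_{a,i}=0$ otherwise. This defines a random $f\in\F$. For fixed $(a,y)$, the variables $\phi_{a,i}(y)$ lie in $[0,M]$ and have mean $\bar q(a,y)$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
\[
E\exp\Big(\pm\frac{\delta m}{M}(f-\bar q)(a,y)\Big)\le\exp\Big(\frac{\delta^2m}{M}\,\bar q(a,y)\Big).
\]
Let $\xi(y)=\max_a\big(|f-\bar q|-\delta\bar q\big)(a,y)$. Summing over $a$ and the two signs gives $Ee^{\delta m\xi(y)/M}\le2A$. By Jensen's inequality, $E\xi(y)\le M\log(2A)/(\delta m)\le\delta$. Hence some realization of $f$ satisfies $\int\xi\,d\lambda^H\le\delta$. For this $f$ and every policy, the identity $\sum_a\gamma(a\|y)=1$ gives
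\[
\langle\gamma,|f-\bar q|\rangle\le\delta\langle\gamma,\bar q\rangle+\int\xi\,d\lambda^H\le2\delta .
\]
The three errors add up to $4\delta$.
\end{proof}

\subsection{Estimation of the Output Densities}

The codebooks in Step 3 are made of hidden states, which the learner never sees. It can nevertheless select a good element of $\F$ from the data. We combine the minimum distance estimator of Yatracos \cite{Yat85} with the reuse of random trajectories in \cite{KMN99}.

\begin{prop}\label{prop:est}
Let Assumption \ref{as:G} hold, let $\delta,p\in(0,1/2]$ and put $A=|\U|^H$. Suppose we observe $K$ independent copies of $(Y_{[0,H-1]},U_{[0,H-1]},w(X_{H-1},U_{H-1}))$ under independent uniform actions, where
\[
K\ge b\,H^{d+2}A^2e^{RH}\delta^{-r}\log(1/p).
\]
There is a bounded nonnegative estimator $\hat q$, not using knowledge of the model or of $w$, such that $\|\hat q-q^w\|_*\le\delta$ with probability at least $1-p$. For control-free models the same holds with $A=|\U|$.
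\end{prop}

\begin{proof}
After changing $b$, it is enough to obtain the error $14\delta$. Let $\F$ be as in Lemma \ref{lem:net}. For $f,f'\in\F$, choose a policy $\gamma$ attaining $\|f-f'\|_*$ and put
\[
\psi_{f,f'}(a,y)=\gamma(a\|y)\,\mathrm{sgn}(f-f')(a,y).
\]
Let $\Psi$ be the set of these functions. Then $\langle\psi_{f,f'},f-f'\rangle=\|f-f'\|_*$, and $|\langle\psi,h\rangle|\le\|h\|_*$ for all $\psi\in\Psi$ and all $h$.

For $\psi\in\Psi$, let $\ell(\psi)$ be the sample mean of $V=A\,w(X_{H-1},U_{H-1})\,\psi(U,Y)$. Under uniform actions the first factor in \eqref{eq:law} equals $1/A$. Therefore
\[
EV=\langle\psi,q^w\rangle,\qquad|V|\le A,\qquad EV^2\le A^2E[\gamma(U\|Y)]=A\langle\gamma,q^1\rangle=A ,
\]
where $\gamma$ is the policy in $\psi$ and $q^1$ has weight one. For $\theta=\delta/(2A)$ it follows that $Ee^{\pm\theta(V-EV)}\le e^{\theta^2A}$, and so
\begin{equation}\label{eq:conc}
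P\big(|\ell(\psi)-\langle\psi,q^w\rangle|>\delta\big)\le2e^{-K\delta^2/(4A)} .
\end{equation}
Our assumption ensures $K\ge4A\delta^{-2}\log(2|\F|^2/p)$. With probability at least $1-p$, all these deviations are then at most $\delta$. Define
\[
\hat q\in\mathop{\rm argmin}_{f\in\F}\ \max_{\psi\in\Psi}|\langle\psi,f\rangle-\ell(\psi)| .
\]
Let $f^*\in\F$ be within $4\delta$ of $q^w$. On the above event the criterion is at most $5\delta$ at $f^*$, and hence at $\hat q$. Testing with $\psi_{\hat q,f^*}$ gives $\|\hat q-f^*\|_*\le10\delta$, so $\|\hat q-q^w\|_*\le14\delta$.

In a control-free model, $q^w$ depends on $a$ only through $a_{H-1}$. We disregard the earlier actions, and repeat this proof and that of Lemma \ref{lem:net} with the first $H-1$ action sets replaced by singletons. For functions of $(a_{H-1},y)$, both versions of the norm equal $\int\max_u|f(u,y)|\lambda^H(dy)$.
\end{proof}

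\subsection{Construction of Near Optimal Policies}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:G}, the following bounds are achieved with independent uniform actions.
\begin{itemize}
\item[i.] For $H\ge1$ and $\epsilon\in(0,1]$,
\[
K^{\na}_H(\epsilon)\le bH^b\epsilon^{-r}\big(|\U|^2e^R\big)^H,\qquad K^{\cf}_H(\epsilon)\le bH^b\epsilon^{-r}e^{RH}.
\]
\item[ii.] For every $\beta\in(0,1)$,
\[
\limsup_{\epsilon\to0}\frac{\log K_\beta^{\na}(\epsilon)}{\log(1/\epsilon)}\le\max\Big\{r,\ \frac{R+2\log|\U|}{\log(1/\beta)}\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For each $t<H$, apply Proposition \ref{prop:est} to $q_t$ with accuracy $\delta_t$ and $p=1/(3H)$, using the same episodes. Output an optimal policy of the auxiliary problem. For (i), take $\delta_t=\epsilon/(2H)$ and use \eqref{eq:transfer}.

For (ii), let $H$ be the least integer with $\beta^H/(1-\beta)\le\epsilon/4$. Take $\delta_t=\epsilon(1-\beta)\beta^{-t}/(8H)$, which is at most $1/2$ for $t<H$. By \eqref{eq:transfer}, $|\hat J(\gamma)-J_\beta(\gamma)|\le\epsilon/2$ for all $\gamma$, so the output is $\epsilon$-optimal. Up to constants and powers of $\log(1/\epsilon)$, the number of episodes is
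\[
\epsilon^{-r}\max_{0\le t\le H}\big(|\U|^2e^R\beta^r\big)^t .
\]
The maximum is attained at $t=0$ or $t=H$. Since $\beta^H$ is of order $\epsilon$, these give the two exponents.
\end{proof}

For the Lipschitz class of Example \ref{ex}(i), letting $s\to\infty$ gives the exponent
\[
\max\Big\{n+4,\ \frac{\log(1+\alpha)+2\log|\U|}{\log(1/\beta)}\Big\}.
\]
In particular, the dimension $n$ is not multiplied by the effective horizon.

\section{Converse Bounds and the Capacity Theorem}\label{sec:lower}

Call a model \emph{terminal} if it has the following properties. Its state space is finite. Its cost vanishes except at time $H-1$, when it is $0$ (a \emph{win}) or $1$. From time $H$ on, the state is frozen and the measurements have a fixed known law.

In this section we identify $\U$ with the integers modulo $|\U|$, and put $\chi(0)=1$ and $\chi(u)=-1$ for $u\ne0$. We draw a terminal model at random from a family in which the optimal winning probability is $1-o(1)$, uniformly as $H\to\infty$. The output of a $(1/5)$-accurate learner then wins a new episode with average probability at least $\frac23(\frac45-o(1))$. So, for large $H$,
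\begin{equation}\label{eq:win}
P(\text{the output policy wins})\ge\frac12+\frac1{40}.
\end{equation}

We use Shannon's coding theorem \cite{CT06} in the following form. If $R'$ is zero or lies below the capacity, there are codes of length $H$ with $\lceil e^{R'H}\rceil$ equally likely messages whose error probability tends to zero. For a general class, this follows by passing to a finite subset of $\G$ and a finite partition of $\Y$.

\subsection{Lower Bounds for Every Channel Class}

\begin{prop}\label{prop:low}
Let $\G$ be any channel class, and let $R'=0$ or $0<R'<C$. For large $H$, every learner that is $(1/5)$-accurate on terminal models satisfies
\[
40K\ge\max\{e^{R'H},|\U|^{H-1}\}.
\]
If it is non-adaptive, then $40K\ge e^{R'H}|\U|^{H-1}$. If it is only required to be accurate on control-free terminal models, then $40K\ge e^{R'H}$.
\end{prop}

\begin{proof}
Take a code with $S=\lceil e^{R'H}\rceil$ messages. The state records the time, a uniform message $\omega$ drawn at time $0$, and the past actions. The law of $Y_t$ is the $t$th letter of the codeword of $\omega$. The model is specified by a uniform key $\kappa\in\U^{H-1}$ and independent uniform signs $\sigma(\omega)$. An episode is won if
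\[
U_{[0,H-2]}=\kappa\qquad\text{and}\qquad\chi(U_{H-1})=\sigma(\omega).
\]
A controller that knows the model plays the key, decodes $\omega$, and wins with probability $1-o(1)$.

Condition on the learner's data and randomization, on the key, and on the messages of the training episodes. Let $\mathcal S$ be the set of messages of those episodes in which the key was played. The likelihood depends on $\sigma$ only through its values on $\mathcal S$, so the other signs remain uniform. Hence the output wins with probability at most $\frac12+E|\mathcal S|/S$.

We always have $|\mathcal S|\le K$. For a non-adaptive learner the training actions are independent of $\kappa$, so $E|\mathcal S|\le K|\U|^{1-H}$. Removing the key and the record of actions gives control-free models, still with $|\mathcal S|\le K$. By \eqref{eq:win}, this proves the three bounds that involve $R'$.

The remaining bound is the combination lock argument of \cite{KAL16}. Run the learner in a system where every episode is lost. This run is independent of $\kappa$, and it agrees with the true run unless one of its $K$ episodes plays $\kappa$. Its output plays $\kappa$ with probability $|\U|^{1-H}$. Thus the true output wins with probability at most $(K+1)|\U|^{1-H}$, and \eqref{eq:win} applies again.
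\end{proof}

\subsection{Channels for Which the Action Factor Is Squared}

The second factor $|\U|^H$ in Theorem \ref{thm:upper} cannot be removed. Through its actions, the controller can report channel noise to the hidden state, and a model can force it to do so. The two then share more randomness than the channel could carry. Feedback has a similar effect in the identification problem of Ahlswede and Dueck \cite{AD89}.

\begin{prop}\label{prop:square}
For every $C>0$ and $\zeta>0$ there is a finite channel class on a finite set $\Y$, with capacity exactly $C$, for which the following holds for large $H$. Every learner that is $(1/5)$-accurate on terminal models satisfies $\log K\ge(C+\log|\U|-\zeta)H$. If it is non-adaptive, then $\log K\ge(C+2\log|\U|-\zeta)H$.
\end{prop}

\begin{proof}
\emph{The channel.} Take an integer $k\ge3$ with $\theta:=C/\log(2k)\le1/2$. Put $\ell=\lceil1/\theta\rceil$ and $\mathbb I=\U^\ell$. An input is a pair $(j,\xi)\in\{1,\dots,k\}\times\{\pm1\}^{\mathbb I}$. With probability $1-\theta$ the output is an erasure. Otherwise it is $(j,\iota,\xi_\iota)$, where the index $\iota$ is uniform on $\mathbb I$. Let $\nu$ be the output law for a uniform input. The output law of every input has relative entropy $\theta\log(2k)$ with respect to $\nu$. Hence the capacity is $C$.

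\emph{The models.} Let $h$ be the binary entropy function and $\eta=h(1/\ell)/\log|\U|$. Let $L$ be the largest integer such that, with
\[
\Delta=\lceil L^{2/3}\rceil,\qquad H_0=\Delta+L\ell,
\]
we have $(1+\eta)H_0\le H-1$. Then $H_0/H$ and $L\ell/H$ tend to $1/(1+\eta)$, and
\begin{equation}\label{eq:times}
|\U|^{H-1-H_0}\ge e^{H_0h(1/\ell)}\ge\binom{H_0}{L}.
\end{equation}
The $k$-ary erasure channel formed by the component $j$ has capacity $\theta\log k$. Put $R'=\theta(\log k-1)$, and take a code $(j_t(\omega))_{t<H_0}$ for it with $S=\lceil e^{R'H_0}\rceil$ messages. The initial state contains a uniform message $\omega$ and independent uniform vectors $\xi^t\in\{\pm1\}^{\mathbb I}$, $t<H_0$. The state also records the time and the past actions. The channel input is $(j_t(\omega),\xi^t)$ for $t<H_0$, and a fixed letter afterwards.

Let $\kappa\in\U^{H-1}$ be a uniform key. The word $U_{[0,H-2]}-\kappa$ is read as follows. Its first $\Delta$ letters are ignored. The next $L$ blocks of length $\ell$ are indices $\iota_1,\dots,\iota_L\in\mathbb I$. The remaining letters specify times $0\le t_1<\dots<t_L<H_0$ through a fixed surjection, which exists by \eqref{eq:times}. Call $\Xi=(t_i,\iota_i)_{i\le L}$ the \emph{report}. The model is specified by $\kappa$ and by independent uniform signs $\sigma(\omega,\Xi)$. An episode is won if
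\begin{equation}\label{eq:parity}
\chi(U_{H-1})=\sigma(\omega,\Xi)\prod_{i=1}^L\xi^{t_i}_{\iota_i}.
\end{equation}

\emph{The optimal value.} A controller that knows the model reports the first $L$ unerased measurements. This is causal provided that, for each $i\le L$, at least $i$ of the first $\Delta+(i-1)\ell$ measurements are unerased. The expected number is at least $\theta\Delta+i-1$. By Hoeffding's inequality, the condition fails with probability at most $L\exp(-2\theta^2\Delta^2/H_0)=o(1)$. The controller has then seen every sign in the product in \eqref{eq:parity}. It decodes $\omega$ and wins with probability $1-o(1)$.

\emph{The learner.} Call an episode \emph{matched} if, for every $i$, the measurement $Y_{t_i}$ is unerased and has index $\iota_i$. In an unmatched episode, the product in \eqref{eq:parity} contains a sign that was never displayed. The outcome is then a fair coin, conditionally on the model, the earlier episodes, the message, the measurements and the actions.

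Condition on the learner's data and randomization, on the key, and on the training messages. Let $\mathcal S$ be the set of pairs $(\omega,\Xi)$ of the matched training episodes. By the preceding paragraph, the likelihood depends on $\sigma$ only through its values on $\mathcal S$. The other signs remain uniform. A new episode is therefore won with conditional probability $1/2$, unless it is matched and its pair lies in $\mathcal S$.

Fix a pair in $\mathcal S$. The probability that a new episode has this message, and displays these $L$ indices at these times, is at most $S^{-1}|\mathbb I|^{-L}$ under any policy. So \eqref{eq:win} gives
\[
40\,E|\mathcal S|\ge S\,|\U|^{L\ell}.
\]
We always have $|\mathcal S|\le K$. For a non-adaptive learner, the measurements and actions of a training episode are independent of $\kappa$. Thus $U_{[0,H-2]}-\kappa$ is uniform and independent of the measurements. The episode is matched with probability at most $|\mathbb I|^{-L}$, and $E|\mathcal S|\le K|\U|^{-L\ell}$. In the two cases we obtain
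\[
\frac{\log K}{H}\ge\frac{R'+\log|\U|}{1+\eta}-o(1),\qquad
\frac{\log K}{H}\ge\frac{R'+2\log|\U|}{1+\eta}-o(1).
\]
As $k\to\infty$ we have $\theta\to0$, $\eta\to0$ and $R'\to C$. A large fixed $k$ completes the proof.
\end{proof}

\subsection{The Combined Result}

\begin{theorem}\label{thm:main}
Let $\G$ satisfy Assumption \ref{as:G} and have capacity $C$. Fix $\epsilon\in(0,1/5]$ and let $H\to\infty$.
\begin{itemize}
\item[i.] For control-free models, $\frac1H\log K_H^{\cf}(\epsilon)\to C$.
\item[ii.] For general models,
\begin{align*}
\max\{C,\log|\U|\}-o(1)&\le\tfrac1H\log K_H(\epsilon)\le C+2\log|\U|+o(1),\\
C+\log|\U|-o(1)&\le\tfrac1H\log K^{\na}_H(\epsilon)\le C+2\log|\U|+o(1).
\end{align*}
\item[iii.] Both non-adaptive bounds are sharp. The lower one is attained by the noiseless channel on a finite set. For every $C>0$, the supremum of $\liminf_H\frac1H\log K_H^{\na}(\epsilon)$ over the classes of capacity $C$ satisfying Assumption \ref{as:G} equals $C+2\log|\U|$.
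\end{itemize}
For the discounted criterion, replace $\frac1H\log K_H(\epsilon)$ by
\[
\log(1/\beta)\,\frac{\log K_\beta(\epsilon)}{\log(1/\epsilon)}
\]
and let $\epsilon\to0$. For every $\beta$, this quantity stays bounded and the lower bounds in (ii) hold. The upper bounds in (ii) hold in the further limit $\beta\to1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:renyi}, any $R>C$ may be used in Theorem \ref{thm:upper}. This gives all the upper bounds. In the discounted case, note that $r\log(1/\beta)\to0$ as $\beta\to1$ with $R$ fixed. Proposition \ref{prop:low} gives the lower bounds in (i) and (ii), and Proposition \ref{prop:square} gives the last claim in (iii).

For the noiseless channel, $C=\log|\Y|$, and there are at most $\exp(H|\Y|^H\log|\U|)$ distinct deterministic policies. Apply \eqref{eq:conc} at each stage with $\psi(a,y)=\gamma(a\|y)$ for each such policy. Choosing the empirically best one succeeds with $(|\U||\Y|)^{H+o(H)}$ episodes.

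Finally, $J_\beta=\beta^{H-1}J_H$ on terminal models. The discounted lower bounds follow from Proposition \ref{prop:low} by taking the largest $H$ with $\beta^{H-1}\ge5\epsilon$.
\end{proof}

\subsubsection{A Discussion on Theorem \ref{thm:main}}

The number $e^C$ acts as the effective size of the measurement alphabet. It can be close to one even when $\Y$ is a high dimensional continuum, as in Example \ref{ex}(ii) with large $\sigma$. Noise raises the optimal cost, but it also limits how many distinct situations an optimal policy can respond to.

In both hard families only the cost function is unknown, so the lower bounds persist when $\T$ and $O$ are given to the learner. Proposition \ref{prop:low} does not use Assumption \ref{as:G}. It therefore also shows that finite capacity is necessary for $K_\beta(\epsilon)$ to be polynomial in $1/\epsilon$.

\section{Near Optimality of Finite Window Policies Learned from One Trajectory}\label{sec:window}

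We now remove the resets. As in \cite{KY23,KBY}, the learner observes a single trajectory of measurements, actions and costs under independent random actions, which we take to be uniform.

\begin{assumption}\label{as:dob}
For a known $\tau>0$ and all $x,x',u$, we have $\|\T(\cdot|x,u)-\T(\cdot|x',u)\|_{TV}\le2(1-\tau)$.
\end{assumption}

That is, the Dobrushin coefficient of each $\T(\cdot|\cdot,u)$ is at least $\tau$. Each of the two filter stability conditions in \cite[Section 6.1]{KBY} implies this for some $\tau>0$. Under uniform actions, the state process then has a unique invariant law $\pi^*$.

Write $W_t=(Y_{[t-N,t]},U_{[t-N,t-1]})$. Let $P^{\pi^*}(\cdot|W_t)$ be the posterior of $X_t$ computed from this window with prior $\pi^*$ on $X_{t-N}$. Where Bayes' formula is undefined, we set it equal to $\pi^*$. We use the filter stability term of \cite{KY23} for the original, unquantized channel:
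\[
L^N=\sup_{t\ge N}\ \sup_\gamma\ E^\gamma_\mu\big\|P(X_t\in\cdot|Y_{[0,t]},U_{[0,t-1]})-P^{\pi^*}(\cdot|W_t)\big\|_{TV}.
\]
Again as in \cite{KY23,KBY}, an arbitrary policy acts before a time $t_0$, and we evaluate
\[
J^{t_0}_\beta(\gamma)=E^\gamma_\mu\sum_{t\ge t_0}\beta^{t-t_0}c(X_t,U_t).
\]
The infimum below is over all policies, with unlimited memory, that agree with the initial policy before $t_0$.

The learned policy may visit windows that are rare during exploration. The next lemma controls this change of distribution by a factor that does not depend on $N$.

\begin{lemma}\label{lem:cover}
Let \eqref{eq:moment} and Assumption \ref{as:dob} hold. Let $\phi$ be measurable with values in $[0,1]$, and let $k\ge1$, $M>0$ and $t\ge N+k$. For every prior $\mu$ and policy $\gamma$,
\[
E^\gamma_\mu\phi(W_t,U_t)\le(1-\tau)^k+e^{sRk}M^{-s}+M|\U|^k\sup_{\gamma'}E^{\gamma'}_{\pi^*}\phi(W_N,U_N).
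\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:cover}.
\end{proof}

\begin{theorem}\label{thm:window}
Let Assumptions \ref{as:G} and \ref{as:dob} hold. There is a constant $b$, depending also on $\tau$ but not on $\beta$, with the following property. Let $N\ge1$ and $\epsilon\in(0,1/2]$. From one trajectory of length
\[
\big(|\U|^2e^R\big)^N(N/\epsilon)^b
\]
under uniform actions, one can construct a stationary window policy $\hat\gamma$ such that, with probability at least $1-\epsilon$,
\[
J_\beta^{t_0}(\hat\gamma)-\inf_\gamma J^{t_0}_\beta(\gamma)\le\frac{2(L^N+\epsilon)}{(1-\beta)^2}
\]
for every $t_0\ge N+b\log(1/\epsilon)$ and every initial policy.
\end{theorem}

\begin{proof}
Put
\[
k=\lceil\tau^{-1}\log(9/\epsilon)\rceil,\qquad M=e^{Rk}(9/\epsilon)^{1/s},\qquad\delta=\frac{\epsilon}{12M|\U|^k}.
\]
Then $1/\delta\le\epsilon^{-b}$. For the prior $\pi^*$, let $q^c$ be the output density with horizon $N+1$ and weight $c$. Let $q^1$ be the one with horizon $N+2$ and weight one. Let $K$ be the sample size in Proposition \ref{prop:est} for horizon $N+2$, accuracy $\delta$ and $p=\epsilon/3$.

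\emph{Estimation.} Take $K$ blocks of length $N+2$ from the trajectory, each preceded by a gap of $k'=\lceil\tau^{-1}\log(3K/\epsilon)\rceil$ steps. Given the earlier blocks, the law of the first state of a block is within $2(1-\tau)^{k'}$ of $\pi^*$. The blocks can therefore be coupled with $K$ independent episodes started from $\pi^*$, with failure probability at most $\epsilon/3$. With probability at least $1-\epsilon$ we obtain estimates satisfying
\[
\|\hat q^c-q^c\|_*\le\delta,\qquad\|\hat q^1-q^1\|_*\le\delta .
\]
The length used is $K(N+2+k')$, which is within the stated bound.

\emph{The window model.} Let $c^N(v,u)$ and $P^N(dy'|v,u)$ be the expected cost and the law of the next measurement, computed from $P^{\pi^*}(\cdot|v)$ for a window $v$. Let $\rho(v)$ be the density of the measurements in $v$ when the prior is $\pi^*$ and its actions are applied in open loop. Then $q^c=\rho c^N$ and $q^1\lambda(dy')=\rho P^N(dy')$. Fix the last action in $\hat q^1$ arbitrarily, and define
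\[
\hat\rho=\int\hat q^1\lambda(dy'),\qquad\hat c=\min\{1,\hat q^c/\hat\rho\},\qquad\hat P(dy')=\hat q^1\lambda(dy')/\hat\rho .
\]
Where $\hat\rho=0$, set $\hat c=1$ and $\hat P=\lambda$. The triangle inequality gives
\[
\rho|\hat c-c^N|\le|\hat q^c-q^c|+|\hat\rho-\rho|,\qquad
\rho\|\hat P-P^N\|_{TV}\le|\hat\rho-\rho|+\int|\hat q^1-q^1|\lambda(dy').
\]
Also $|\hat\rho-\rho|\le\int|\hat q^1-q^1|\lambda(dy')$. So the error $e=|\hat c-c^N|+\|\hat P-P^N\|_{TV}\in[0,3]$ satisfies
\[
E^{\gamma'}_{\pi^*}e(W_N,U_N)=\langle\gamma',\rho e\rangle\le4\delta\qquad\text{for every }\gamma'.
\]
Lemma \ref{lem:cover}, applied to $e/3$, now gives $E^\gamma_\mu e(W_t,U_t)\le\epsilon$ for all $\gamma$ and all $t\ge N+k$.

\emph{Performance.} The rest is the usual comparison with a window model, as in \cite{KY23}. Let $\hat Q$ be the optimal $Q$-function of the fully observed window model $(\hat c,\hat P)$. Put $\hat V=\min_u\hat Q\in[0,(1-\beta)^{-1}]$, and let $\hat\gamma$ select a minimizing action. For any $\gamma$ and $t\ge t_0$, replace the true filter by $P^{\pi^*}(\cdot|W_t)$, and then replace $(c^N,P^N)$ by $(\hat c,\hat P)$. This gives
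\[
\Big|E^\gamma_\mu\big[c(X_t,U_t)+\beta\hat V(W_{t+1})-\hat Q(W_t,U_t)\big]\Big|\le\frac{L^N+\epsilon}{1-\beta}.
\]
We have $\hat Q(W_t,U_t)\ge\hat V(W_t)$, with equality under $\hat\gamma$. Multiplying by $\beta^{t-t_0}$ and summing yields
\[
J^{t_0}_\beta(\hat\gamma)-\frac{L^N+\epsilon}{(1-\beta)^2}\le E\hat V(W_{t_0})\le J^{t_0}_\beta(\gamma)+\frac{L^N+\epsilon}{(1-\beta)^2}.\qedhere
\]
\end{proof}

Conditions under which $L^N$ decays geometrically are given in \cite{MY20,KY23,DKY24}. In that case $N=O(\log(1/\epsilon))$ is enough, and the trajectory length is polynomial in the inverse of the loss and in $1/(1-\beta)$. For finite models, the growth rate per window step improves from $(|\U|/o_{\min})^2$ in \cite{JK26} to any number above $|\U|^2e^C$, where $e^C\le|\Y|\le1/o_{\min}$. For fixed $N$, the bound of \cite{JK26} has the better dependence on $\epsilon$.

\section{Polynomial Time Learning for Lipschitz Channels}\label{sec:poly}

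The estimator of Proposition \ref{prop:est} searches a very large set. For Lipschitz channels there is an explicit alternative. An output density is a mixture of products of Lipschitz functions, so it has mixed smoothness however irregular the dynamics are. This allows a sparse grid approximation \cite{Smo63,BG04}.

To solve the auxiliary problem we use the multilevel Monte Carlo scheme of Beck, Jentzen, Kleinberg and Kruse \cite{BJKK23}. The following is a special case of their result, with explicit constants.

\begin{lemma}\label{lem:mlmc}
Consider a fully observed problem with action set $\U$, stage costs in $[0,1/2]$, discount factor $\vartheta=1/(5\sqrt{|\U|})$ and optimal $Q$-function $Q$. For every $m\ge0$ and every state $z$, one can compute random numbers $Q_m(z,u)$ with
\[
E\max_u|Q_m(z,u)-Q(z,u)|\le2^{-m},
\]
using at most $(100|\U|)^m$ cost evaluations and simulated transitions, and a proportional number of arithmetic operations.
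\end{lemma}
\begin{proof}
See Appendix \ref{app:mlmc}.
\end{proof}

We charge unit time for an arithmetic operation, for a draw from $\lambda$, and for finding the dyadic cell of a point together with its $\lambda$-measure.

\begin{theorem}\label{thm:poly}
Let $\G$ be the class of Example \ref{ex}(i) and let $\zeta>0$. There is a constant $b$, depending only on $n,\alpha,|\U|,\zeta$, with the following property. For all $H\ge1$ and $\epsilon\in(0,1]$, there is an $\epsilon$-accurate learner for $J_H$ that uses at most
\[
b^H\epsilon^{-(n+2+\zeta)}
\]
episodes with uniform actions. Each action of its randomized output policy is computed from the data in time $(e^H/\epsilon)^b$. For $J_\beta$ with any fixed $\beta$, both the number of samples and the time are polynomial in $1/\epsilon$.
\end{theorem}

\begin{proof}
Put $B=1+\alpha$. Let $\mathsf E_l$ be conditional expectation under $\lambda$ given the dyadic cell of side $2^{-l}$. Put $\mathsf D_0=\mathsf E_0$ and $\mathsf D_l=\mathsf E_l-\mathsf E_{l-1}$. These are mutually orthogonal projections, and $\mathsf D_l$ has rank at most $2^{nl}$. For $g\in\G$ we have, in $L^\infty(\lambda)$,
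\[
g=\sum_{l\ge0}\mathsf D_lg,\qquad\mathsf D_0g=1,\qquad\|\mathsf D_lg\|_\infty\le2\alpha2^{-l}\quad(l\ge1).
\]
Fix a stage $t<H$, an integer $j\ge0$ and $\theta\in(0,1)$. Write $|l|=l_0+\dots+l_t$, and let
\[
\Pi=\sum_{|l|\le j}\mathsf D_{l_0}\otimes\dots\otimes\mathsf D_{l_t}.
\]
This is an orthogonal projection. Denote its kernel by $\Pi(y,y')$. Its rank satisfies
\[
\Lambda\le\sum_{|l|\le j}2^{n|l|}\le2^{(n+\theta)j}(1-2^{-\theta})^{-H}.
\]
The function $q_t(a,\cdot)$ is a mixture, with total mass at most one, of products of elements of $\G$. Bounding the indicator of $|l|>j$ by $2^{(1-\theta)(|l|-j)}$, we get
\[
\|q_t-\Pi q_t\|_*\le\|q_t-\Pi q_t\|_\infty\le2^{-(1-\theta)j}\Big(1+2\alpha\sum_{l\ge1}2^{-\theta l}\Big)^H .
\]

Let $A=|\U|^{t+1}$, let $c^i_t$ be the cost observed at time $t$ of episode $i$, and define
\[
\tilde q_t(a,y)=\frac AK\sum_{i=1}^Kc_t^i\,1_{\{U^i_{[0,t]}=a\}}\,\Pi(y,Y^i_{[0,t]}).
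\]
Its mean is $\Pi q_t$. Given the actions, the measurements have density at most $B^H$, and the integral of $\Pi(y,y')^2$ over both variables is $\Lambda$. So the integral over $y$ of the variance of $\tilde q_t(a,y)$ is at most $AB^H\Lambda/K$. Since $\|f\|_*^2\le\sum_a\|f(a,\cdot)\|_{L^2}^2$,
\[
E\|\tilde q_t-\Pi q_t\|_*\le(A^2B^H\Lambda/K)^{1/2}.
\]
Let $\hat q_t$ be $\tilde q_t$ clipped to $[0,B^H]$, which cannot increase the distance to $q_t$. For a constant $b_1\ge1$ depending on $\theta,\alpha,|\U|$,
\[
E\sum_{t<H}\|\hat q_t-q_t\|_*\le b_1^H\big(2^{-(1-\theta)j}+2^{(n+\theta)j/2}K^{-1/2}\big).
\]
Choose the least $j$, and then the least $K$, for which each of the two terms is at most $\epsilon/24$. Then $K\le b^H\epsilon^{-2-(n+\theta)/(1-\theta)}$, which gives the stated sample size for small $\theta$. By Markov's inequality, the sum of the errors is at most $\epsilon/4$ with probability at least $2/3$. There are at most $2^{j+H}$ multi-indices with $|l|\le j$, so one evaluation of $\hat q_t$ takes time polynomial in $e^H/\epsilon$.

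It remains to solve the auxiliary problem to within $\epsilon/2$. Give it the stage cost $\vartheta^{H-t}\hat q_t/(2B^H)$ for $t<H$, zero cost afterwards, and discount factor $\vartheta$. This multiplies its optimal $Q$-function at time $t$ by $\vartheta^{H-t}/(2B^H)$. At each time, apply Lemma \ref{lem:mlmc} to the current history with fresh randomness, and play a minimizer of $Q_m$. In the original scale, the expected excess of the chosen $Q$-value over the minimum is at most $4(B/\vartheta)^H2^{-m}$. Summing over time, the loss in $\hat J$ is at most $4H(B/\vartheta)^H2^{-m}$. This is at most $\epsilon/2$ for some $m=O(H+\log(1/\epsilon))$. By \eqref{eq:transfer}, the resulting policy is $\epsilon$-optimal for the POMDP.

For $J_\beta$, truncate at $H=O(\log(1/\epsilon))$, weight the stage costs by $\beta^t$, and apply the same argument with accuracy $\epsilon/2$.
\end{proof}

\subsection{Comparison of Resolution and Memory}

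When $\lambda$ is Lebesgue measure on the cube and $\alpha>0$, the case $H=1$ contains binary classification with a Lipschitz regression function. That problem needs order $\epsilon^{-(n+2)}$ samples \cite{Yang99}. Theorem \ref{thm:poly} thus shows that the exponent of $1/\epsilon$ does not grow with the horizon. A uniform quantizer with cells of diameter $\epsilon$, by contrast, produces order $\epsilon^{-nH}$ measurement histories.

As far as learning is concerned, the conflict between resolution and memory raised in \cite{KBY} therefore comes from using a single table. The projection $\Pi$ is a signed sum of polynomially many tables. Each divides a total budget of $j$ levels of refinement among the past measurements in a different way. Some resolve a few measurements finely, others resolve many of them coarsely, and none needs to do both.

\section{Concluding Remarks and a Discussion}

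We showed that the Shannon capacity of the measurement class governs the sample complexity of learning POMDPs with arbitrary hidden dynamics. The exponent is exact for control-free models, and exact in the worst case for non-adaptive exploration. We also obtained polynomial sample bounds under discounting and under filter stability, and a polynomial time algorithm for Lipschitz channels.

Three questions remain open. For adaptive exploration, Theorem \ref{thm:main} and Proposition \ref{prop:square} place the worst-case exponent at capacity $C>0$ between $C+\log|\U|$ and $C+2\log|\U|$, and we do not know its value. We have no converse for the single trajectory bound of Theorem \ref{thm:window}. Finally, the efficient algorithm of Theorem \ref{thm:poly} is not shown to attain the capacity exponent, and it would be interesting to have both properties at once.

\appendix

\section{Proof of Lemma \ref{lem:renyi}}\label{app:renyi}

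Let $B_0$ be the supremum in Assumption \ref{as:G}(a). By Jensen's inequality, $C\le\sup_gD(g\|\lambda_0)\le s_0^{-1}\log B_0<\infty$. Take $\nu$ with $\sup_gD(g\|\nu)\le C$. Put $\lambda=(1-\theta)\nu+\theta\lambda_0$, with $\theta>0$ so small that $R_1:=C-\log(1-\theta)<R$.

For $g\in\G$, let $Y\sim g$ and $V=\log\frac{dg}{d\lambda}(Y)$. Then
\[
EV\le R_1,\qquad Ee^{-V}\le1,\qquad Ee^{s_0V}\le\theta^{-s_0}B_0 .
\]
The last two bounds imply $v:=\sup_gE[V^2e^{s_0V_+/2}]<\infty$. Since $e^x\le1+x+x^2e^{x_+}$, for $0<s\le s_0/2$ we have
\[
\int(dg/d\lambda)^{1+s}d\lambda=Ee^{sV}\le1+sR_1+s^2v .
\]
This is at most $e^{sR}$ once $sv\le R-R_1$.

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

Condition on $X_{t-N-k}$ and on the measurements and actions before time $t-N-k$. This reduces the claim to the case $t=N+k$ with a deterministic initial state.

Adjoin a second state process with $X'_0\sim\pi^*$, driven by the same actions. Given $(X_j,X'_j,U_j)$, draw the next pair from the maximal coupling of $\T(\cdot|X_j,U_j)$ and $\T(\cdot|X'_j,U_j)$. The measurements are still generated from $X_j$. At each step the two processes meet with conditional probability at least $\tau$, and they then stay together. Let
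\[
\mathcal E=\Big\{X_k=X'_k,\ \prod_{j<k}g(X_j,Y_j)\le M\Big\}.
\]
By \eqref{eq:tail}, $P(\mathcal E^c)\le(1-\tau)^k+e^{sRk}M^{-s}$.

Under open loop actions $a\in\U^k$, the process $X'$ is the state process started from $\pi^*$. Invariance gives $\pi^*=|\U|^{-k}\sum_aP_a(X'_k\in\cdot)$, so $P_a(X'_k\in\cdot)\le|\U|^k\pi^*$. Applying \eqref{eq:law} to the pair of processes, we get
\begin{align*}
P\big(\mathcal E,\ U_{[0,k-1]}=a,\ Y_{[0,k-1]}\in dy,\ X_k\in dx\big)
&\le M\,\gamma(a\|y)\,\lambda^k(dy)\,P_a(X'_k\in dx)\\
&\le M|\U|^k\,\gamma(a\|y)\,\lambda^k(dy)\,\pi^*(dx).
\end{align*}
Given both state processes up to time $k$ and the pair $(a,y)$, the system continues as the POMDP started at $X_k$, under a policy $\gamma^{a,y}$ that depends only on $(a,y)$. Therefore
\[
E\big[1_{\mathcal E}\,\phi(W_{N+k},U_{N+k})\big]\le M|\U|^k\sum_a\int\gamma(a\|y)\,E^{\gamma^{a,y}}_{\pi^*}\big[\phi(W_N,U_N)\big]\,\lambda^k(dy).
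\]
Since $\gamma(a\|y)\lambda^k(dy)$ is a probability measure, the lemma follows.

\section{Proof of Lemma \ref{lem:mlmc}}\label{app:mlmc}

We follow \cite{BJKK23}. Let $c$ denote the stage cost. Put $Q_0=0$ and $V_l=\min_uQ_l$. For $m\ge1$ define
\[
Q_m(z,u)=c(z,u)+\vartheta\sum_{l=1}^{m-1}16^{l-m}\sum_{i=1}^{16^{m-l}}\big(V_l(z_{l,i})-V_{l-1}(z_{l,i})\big).
\]
Here the $z_{l,i}$ are independent successors of $(z,u)$, and every recursive call uses fresh randomness. Let
\[
e_m=\sup_z\Big(E\max_u|Q_m(z,u)-Q(z,u)|^2\Big)^{1/2}.
\]
Then $e_0\le1$. Suppose $e_l\le2^{-l}$ for $l<m$. The mean of $Q_m(z,u)$ telescopes to $c(z,u)+\vartheta EV_{m-1}(z')$, where $z'$ is a successor. So its bias is at most $\vartheta e_{m-1}\le2\vartheta2^{-m}$. Its standard deviation is at most
\[
\vartheta\sum_{l=1}^{m-1}4^{l-m}(e_l+e_{l-1})\le3\vartheta2^{-m}.
\]
Hence $e_m\le\vartheta(2+3\sqrt{|\U|})2^{-m}\le2^{-m}$.

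The number $T_m$ of cost evaluations and transitions satisfies $T_0=0$ and
\[
T_m\le|\U|\Big(1+\sum_{l=1}^{m-1}16^{m-l}(1+T_l+T_{l-1})\Big).
\]
Put $\Theta=100|\U|$. If $T_l\le\Theta^l$ for $l<m$, then $T_m\le|\U|\big(1+48\Theta^m/(\Theta-16)\big)\le\Theta^m$.

\end{document}
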